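\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{A short proof of the existence of optimal relaxed\\ mean-field controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Bahlali, Mezerdi and Mezerdi that a
mean-field stochastic control problem with controlled drift and diffusion has
an optimal relaxed control. The setting is theirs: the action space is compact,
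the data are bounded and continuous, the dynamics are Lipschitz and driven by
orthogonal martingale measures, and the probability space is chosen with the
control. We pass to the limit in countably many real martingales and their
brackets. The limiting brackets define an isometry, which turns out to be the
stochastic integral with respect to the required martingale measure. The proof
uses no martingale representation theorem, no Skorokhod representation and no
limit theorem for stochastic integrals.
\end{abstract}

\section{Introduction}

We consider the controlled mean-field stochastic differential equation (MFSDE)
\begin{equation}\label{strict}
dX_t=b(t,X_t,E\Psi(X_t),u_t)\,dt+\sigma(t,X_t,E\Phi(X_t),u_t)\,dW_t,
\qquad X_0=x.
\end{equation}
Such equations describe a typical member of a large interacting population.
Without convexity, the controls in a minimizing sequence may oscillate faster
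and faster, and the infimum of the cost need not be attained. One therefore
replaces $u_t$ by a probability measure $\mu_t$ on the action space. Since the
control acts on $\sigma$, one also replaces $W$ by a martingale measure with
intensity $\mu_t(da)\,dt$. The main theorem of Bahlali, Mezerdi and Mezerdi
\cite[Theorem 2.14]{BMM} says that this relaxed problem has a solution when the
action space is compact, the data are bounded and continuous, and Lipschitz
conditions hold. Our aim is a simpler proof of that theorem.

We know of two earlier routes to it. Both extract a limit in law from a
minimizing sequence, and both must then produce a martingale measure that drives
the limiting state. In \cite{BMM}, the martingale measures are treated as
distribution-valued processes. The argument uses Mitoma's tightness criterion,
Skorokhod's representation theorem, and the convergence of stochastic integrals
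in which both integrand and integrator vary. The second route is the
compactification method of \cite{EKNJ,HL}, carried out for mean-field equations
by Lacker \cite[Theorem 2.2 and Proposition 2.5]{La}; see also \cite{DPT}. It
converts the equation into a martingale problem and takes the limit of the state
and the control only. This step is short for bounded data, but it discards part
of the noise. To return to the equation one needs the representation theorem of
El Karoui and M\'el\'eard \cite[Theorem IV-2]{EM}, which rebuilds the martingale
measure from additional noise on an extension of the probability space.

We keep the noise, in the form of countably many real martingales. They are the
stochastic integrals of the rows of $\sigma$ and of a dense sequence of
continuous functions of the action. All that we carry to the limit is that they
are martingales with prescribed brackets. The bracket relations say that the map
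from integrands to martingales is an isometry. Extending it by continuity and
evaluating it on indicator functions gives the martingale measure. The state
equation then holds by construction, because the rows of $\sigma$ are among the
integrands. This argument, Proposition \ref{iso}, takes the place of the
representation theorem in the second route and of the limit theorem for
stochastic integrals in the first. The rest is Kolmogorov's tightness criterion
and uniform integrability.

Several ingredients come from earlier work. The compactness scheme is that of
\cite{EKNJ,HL,La}. Weak limits of martingale measures already appear in
Kushner's treatment of controlled variance \cite{Ku}. The idea of avoiding
representation theorems by following quadratic and cross variations is due to
Brze\'zniak and Ondrej\'at \cite{On,BO}, for equations driven by a Wiener
process; see \cite{HS,OS} for finite-dimensional versions. For a different
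purpose, Kotlov \cite{Ko} recovers a cylindrical Brownian driver from a whole
family of relaxed states. Extension by isometry is the usual way of constructing
stochastic integrals \cite{Wa}. What we add is its use in the reverse direction,
to obtain the limiting martingale measure and the limiting equation in one step.

\section{Optimal relaxed controls}

\subsection{The controlled equation and the assumptions}

Fix $T>0$, $x\in\R^d$ and a nonempty compact metric space $\A$. The cost of an
adapted $\A$-valued control $u$ in \eqref{strict} is
\[
E\Big[\int_0^T h(t,X_t,E\varphi(X_t),u_t)\,dt+g(X_T,E\lambda(X_T))\Big].
\]
We use the following assumptions.

\medskip
\noindent\textbf{(A1)} The functions
\begin{gather*}
(b,\sigma,h):[0,T]\times\R^d\times\R^d\times\A\to\R^d\times\R^{d\times d}\times\R,\\
g:\R^d\times\R^d\to\R,\qquad \Psi,\Phi,\varphi,\lambda:\R^d\to\R^d
\end{gather*}
are bounded and continuous.

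\smallskip
\noindent\textbf{(A2)} The functions $b(t,\cdot,\cdot,a)$,
$\sigma(t,\cdot,\cdot,a)$, $\Psi$ and $\Phi$ are Lipschitz, uniformly in $(t,a)$.

\medskip
These are the hypotheses $(\mathbf{H}_1)$ and $(\mathbf{H}_2)$ of \cite{BMM},
without the Lipschitz condition on $h$, which we do not need. To shorten the
formulas, put
\[
\Theta=(\Psi,\Phi,\varphi,\lambda),\qquad m_t=E\Theta(X_t)\in\R^{4d},
\]
and regard $b,\sigma,h,g$ as functions of the whole vector $m_t$, each depending
on one of its four blocks.

\subsection{The relaxed problem}

\subsubsection{Relaxed systems}

Let $\V$ be the set of measures on $[0,T]\times\A$ whose first marginal is
Lebesgue measure. It is compact and metrizable for weak convergence. Let
$(\Omega,\F,(\F_t),P)$ satisfy the usual conditions. Denote by $\mathcal{H}^2$
the Hilbert space of real continuous square integrable martingales $Z$ with
$Z_0=0$, with norm $(EZ_T^2)^{1/2}$.

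\begin{definition}
A \emph{relaxed control} is a $\V$-valued random variable $\mu=dt\,\mu_t(da)$
such that $(\mu_t)$ is progressively measurable and $1_{[0,t]}\mu$ is
$\F_t$-measurable for each $t$.

A \emph{martingale measure with intensity $\mu$} is a family
$M^k(B)\in\mathcal{H}^2$, indexed by $1\le k\le d$ and Borel sets $B\subset\A$,
such that $B\mapsto M^k_t(B)$ is countably additive in $L^2(P)$ and
\begin{equation}\label{intensity}
\langle M^k(B),M^l(C)\rangle_t=\delta_{kl}\,\mu([0,t]\times(B\cap C)).
\end{equation}
In other words, $M^1,\dots,M^d$ are strongly orthogonal continuous orthogonal
martingale measures, each with intensity $\mu$.
\end{definition}

We recall the definition of the integral with respect to $M$
\cite[Chapter 2]{Wa}. Let $L^2(\mu)$ be the space of maps
$\xi:\Omega\times[0,T]\times\A\to\R^d$ that are measurable for the product of the
predictable $\sigma$-field and $\mathcal{B}(\A)$ and satisfy
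$\|\xi\|^2=E\int|\xi|^2d\mu<\infty$. The letter $H$ always denotes a bounded real
predictable process, and $(e_k)$ is the canonical basis of $\R^d$. Since
rectangles generate the product $\sigma$-field, the integrands $H1_Be_k$ span a
dense subspace of $L^2(\mu)$. The integral $\xi\mapsto\int\xi\cdot dM$ is the
unique linear isometry $L^2(\mu)\to\mathcal{H}^2$ that sends $H1_Be_k$ to
$\int H\,dM^k(B)$. It satisfies
\begin{equation}\label{bracket}
\Big\langle\int\xi\cdot dM,\int\eta\cdot dM\Big\rangle_t
=\int_0^t\!\int_\A\xi\cdot\eta\,d\mu .
\end{equation}
Matrices are integrated row by row.

\begin{definition}
A \emph{relaxed system} $S$ consists of a filtered probability space satisfying
the usual conditions, a relaxed control $\mu$, a martingale measure $M$ with
intensity $\mu$, and a continuous adapted process $X$ such that, with
$m_t=E\Theta(X_t)$,
\begin{equation}\label{relaxed}
X_t=x+\int_0^t\!\int_\A b(s,X_s,m_s,a)\,\mu_s(da)\,ds
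+\int_0^t\!\int_\A\sigma(s,X_s,m_s,a)\,M(da,ds).
\end{equation}
Its cost is
\[
J(S)=E\Big[\int_0^T\!\int_\A h(t,X_t,m_t,a)\,\mu_t(da)\,dt+g(X_T,m_T)\Big].
\]
We write $\mathcal{R}$ for the class of relaxed systems. An \emph{optimal relaxed
control} is the control of a system that minimizes $J$ over $\mathcal{R}$.
\end{definition}

This is the problem solved in \cite{BMM}. The cost is written $J(\mu)$ there, but
the probability space and the martingale measure vary with the control, as they
do here.

\begin{remark}\label{nonempty}
Under (A1) and (A2) the class $\mathcal{R}$ is not empty. Take $a_0\in\A$, a
Brownian motion $W$, $\mu_t=\delta_{a_0}$ and $M^k(B)=1_B(a_0)W^k$. Then
\eqref{relaxed} is \eqref{strict} with $u\equiv a_0$. The usual Picard iteration
in $L^2$ solves it, because $Y\mapsto(E\Psi(Y),E\Phi(Y))$ is Lipschitz on
$L^2(P)$.
\end{remark}

\subsubsection{Recovering the martingale measure}

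The following example, which is not needed for the proof, shows why we follow
more than the state and the control.

\medskip
\noindent\textbf{Example.} Let $d=1$, $\A=\{-1,1\}$ and $dX_t=u^n_t\,dW_t$, where
$u^n$ changes sign at the multiples of $T/n$. In the limit,
$\mu_t=\frac12(\delta_{-1}+\delta_1)$, the processes $M(\{1\})$ and $M(\{-1\})$
are independent Brownian motions with variance $t/2$, and
$X=x+M(\{1\})-M(\{-1\})$. The sum $M(\A)$ is independent of $(\mu,X)$, so it is
lost if only $(\mu,X)$ is kept. It is retained if we also keep the integral of the
constant function $1$.

\medskip
In general it suffices to keep the integrals of a dense sequence of functions of
the action. We view a function on $\A$ as an integrand that does not depend on
$(\omega,t)$.

\begin{proposition}\label{iso}
Let $\mu$ be a relaxed control. Let $(\xi_i)_{i\ge1}$ be a sequence in $L^2(\mu)$
that contains a dense subset of $C(\A;\R^d)$. Suppose that the martingales
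$Z^i\in\mathcal{H}^2$ satisfy
\begin{equation}\label{gram}
\langle Z^i,Z^j\rangle_t=\int_0^t\!\int_\A\xi_i\cdot\xi_j\,d\mu,\qquad i,j\ge1.
\end{equation}
Then the same filtered space carries a martingale measure $M$ with intensity
$\mu$ such that $Z^i=\int\xi_i\cdot dM$ for all $i$.
\end{proposition}

\begin{proof}
Let $D$ be the space of finite sums $\xi=\sum_iH^i\xi_i$ with bounded predictable
$H^i$, and put $U\xi=\sum_i\int H^i\,dZ^i$. By \eqref{gram} and the associativity
of the It\^o integral, for $\xi,\eta\in D$,
\begin{equation}\label{U}
\langle U\xi,U\eta\rangle_t=\int_0^t\!\int_\A\xi\cdot\eta\,d\mu,
\qquad U(H\xi)=\int H\,d(U\xi).
\end{equation}
In particular $E(U\xi)_T^2=\|\xi\|^2$. So $U\xi$ does not depend on the way $\xi$
is written, and $U:D\to\mathcal{H}^2$ is a linear isometry.

The closure of $D$ contains $Hf$ for every $f\in C(\A;\R^d)$. Continuous
functions are dense in $L^2$ of the finite measure $E\mu([0,T]\times\cdot)$ on
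$\A$, so the closure also contains every $H1_Be_k$. Hence $D$ is dense, and $U$
extends to an isometry on $L^2(\mu)$. Both identities in \eqref{U} extend by
continuity, the first one in $L^1(P)$ by the Kunita--Watanabe inequality.

Define
\[
M^k(B)=U(1_Be_k).
\]
This is countably additive because $U$ is linear and continuous. The first
identity in \eqref{U} gives \eqref{intensity}. The second gives
$U(H1_Be_k)=\int H\,dM^k(B)$, so $U$ is the integral with respect to $M$. In
particular $Z^i=U\xi_i=\int\xi_i\cdot dM$.
\end{proof}

\subsection{The existence theorem}

\begin{theorem}\label{main}
Under \textup{(A1)} and \textup{(A2)} there is an optimal relaxed control. The
same holds under \textup{(A1)} alone, provided that $\mathcal{R}$ is not empty.
\end{theorem}

By Remark \ref{nonempty} it suffices to prove the second statement. We do so
after two lemmas on a minimizing sequence. They use the following textbook facts
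on weak convergence \cite{Bi,RY}, besides Prokhorov's theorem.
\begin{itemize}
\item \emph{Kolmogorov's criterion.} Continuous processes $Y^n$ with a common
deterministic initial value and $E|Y^n_t-Y^n_s|^4\le C|t-s|^2$ have tight laws.
\item \emph{Uniform integrability.} If $P^n\to P$ weakly, $G$ is continuous and
$\sup_nE^nG^2<\infty$, then $EG^2<\infty$ and $E^nG\to EG$.
\end{itemize}

Let $F_1,\dots,F_d$ be the rows of $\sigma$, and let $F_{d+1},F_{d+2},\dots$ be a
dense sequence in $C(\A;\R^d)$. We regard all the $F_i$ as bounded continuous
functions on $[0,T]\times\R^d\times\R^{4d}\times\A$. Choose relaxed systems $S^n$
with $J(S^n)\to\inf_{\mathcal{R}}J$, and set
\[
Z^{n,i}_t=\int_0^t\!\int_\A F_i(s,X^n_s,m^n_s,a)\cdot M^n(da,ds),\qquad i\ge1.
\]
Let $P^n$ be the law of $(\mu^n,X^n,m^n,(Z^{n,i})_{i\ge1})$ on the Polish space
\[
\Omega=\V\times C([0,T];\R^d)\times C([0,T];\R^{4d})\times C([0,T];\R)^{\mathbb{N}},
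\]
whose coordinates we denote by $(\mu,X,m,(Z^i))$. For a bounded continuous real
function $F$, define on $\Omega$
\[
I_t(F)=\int_{[0,t]\times\A}F(s,X_s,m_s,a)\,\mu(ds,da).
\]
Each $I_t(F)$ is bounded and continuous. Indeed, along a convergent sequence in
$\Omega$ the integrands converge uniformly, the measures converge weakly, and no
element of $\V$ charges $\{t\}\times\A$.

\begin{lemma}\label{tight}
The sequence $(P^n)$ is tight.
\end{lemma}

\begin{proof}
On a countable product it is enough to treat each coordinate. The space $\V$ is
compact. By \eqref{bracket}, the Burkholder--Davis--Gundy inequality and the
boundedness of $F_i$ and $b$,
\begin{equation}\label{moment}
E^n|Z^i_t-Z^i_s|^4\le C_i|t-s|^2,\qquad E^n|X_t-X_s|^4\le C|t-s|^2,
\end{equation}
with constants independent of $n$. Kolmogorov's criterion thus applies to $Z^i$
and $X$. Finally, the deterministic paths $m^n$ are uniformly bounded, and for
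$R,\varepsilon>0$,
\[
|m^n_t-m^n_s|\le\sup_{|y|\le R,\ |y-z|\le\varepsilon}|\Theta(y)-\Theta(z)|
+2\|\Theta\|_\infty\big(P^n(|X_s|>R)+P^n(|X_t-X_s|>\varepsilon)\big).
\]
Take $R$ large, then $\varepsilon$ small, then $|t-s|$ small. By \eqref{moment}
the $m^n$ are equicontinuous, hence relatively compact.
\end{proof}

Pass to a subsequence along which $P^n\to P$ weakly and $m^n$ converges
uniformly. Let $\mathcal{G}_t$ be the $\sigma$-field generated by the continuous
functions $X_s$, $m_s$, $Z^i_s$ and $I_s(F)$ on $\Omega$, for $s\le t$, all $i$
and all bounded continuous $F$. Let $(\F_t)$ be the usual augmentation of
$(\mathcal{G}_t)$ under $P$.

\begin{lemma}\label{limit}
On $(\Omega,(\F_t),P)$ the following hold.
\begin{enumerate}
\item[(i)] Almost surely, $m_t=E\Theta(X_t)$ for all $t$.
\item[(ii)] Almost surely, $X^k_t=x^k+I_t(b^k)+Z^k_t$ for all $t$ and all $k\le d$.
\item[(iii)] $Z^i\in\mathcal{H}^2$ and $\langle Z^i,Z^j\rangle_t=I_t(F_i\cdot F_j)$
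for all $i,j$.
\item[(iv)] $\mu$ is a relaxed control.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The law of $m$ under $P$ is the Dirac mass at $\lim m^n$, and
$m^n_t=E^n\Theta(X_t)\to E\Theta(X_t)$.

(ii) These identities, together with $Z^i_0=0$ for all $i$, define a closed subset
of $\Omega$. By \eqref{relaxed} it has full measure under each $P^n$, hence under
$P$.

(iii) Let $Y$ be one of the processes $Z^i$ and $Z^iZ^j-I(F_i\cdot F_j)$. Let
$s<t$, and let $\chi$ be a bounded continuous function of finitely many of the
generators of $\mathcal{G}_s$. In the system $S^n$, the variable $\chi$ is known
at time $s$, and $Y$ is a martingale by \eqref{bracket}. Therefore
\[
E^n[(Y_t-Y_s)\chi]=0.
\]
Each $Y_t$ is continuous on $\Omega$, and $\sup_nE^nY_t^2<\infty$ by
\eqref{moment}. So $Y_t\in L^2(P)$ and the displayed identity holds under $P$. By
the monotone class theorem $Y$ is a $(\mathcal{G}_t)$-martingale, and having
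continuous paths it is an $(\F_t)$-martingale. Since $I(F_i\cdot F_j)$ is
continuous, adapted, of finite variation and null at $0$, it is the bracket of
$Z^i$ and $Z^j$.

(iv) Taking $F=F(s,a)$ in $I_t(F)$ shows that $1_{[0,t]}\mu$ is $\F_t$-measurable.
For $t>0$, let $\nu^r_t$ be the measure $\mu([(t-1/r)^+,t]\times\cdot)$ on $\A$,
normalized to have mass one. It is adapted and continuous in $t$. Let $\mu_t$ be
the weak limit of $\nu^r_t$ as the integer $r$ tends to infinity when $t>0$ and
this limit exists, and a fixed Dirac mass otherwise. Then $(\mu_t)$ is
predictable. Lebesgue's differentiation theorem, applied to a countable dense
subset of $C(\A)$, gives $\mu=dt\,\mu_t(da)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By (iii) and (iv), Proposition \ref{iso} applies to
$\xi_i(s,a)=F_i(s,X_s,m_s,a)$. It gives a martingale measure $M$ with intensity
$\mu$ such that $Z^i=\int\xi_i\cdot dM$ for all $i$. For $i\le d$ this reads
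\[
(Z^1_t,\dots,Z^d_t)=\int_0^t\!\int_\A\sigma(s,X_s,m_s,a)\,M(da,ds).
\]
Thus (i) and (ii) say that $X$ solves \eqref{relaxed}, and we have a relaxed
system $S$. The function $G=I_T(h)+g(X_T,m_T)$ is bounded and continuous on
$\Omega$, so
\[
J(S)=EG=\lim_{n}E^nG=\lim_nJ(S^n)=\inf_{\mathcal{R}}J.\qedhere
\]
\end{proof}

\begin{remark}
The Lipschitz conditions enter only through Remark \ref{nonempty}. That they are
inessential for existence is known from \cite{La}. The other results of
\cite{BMM}, on approximation by strict controls and on sliding and strict optimal
controls, are neither used nor reproved here.
\end{remark}

\section{Conclusion}

For a compact action space and bounded continuous data with Lipschitz dynamics,
the existence of an optimal relaxed mean-field control rests on two facts.
Martingales with prescribed brackets pass to weak limits, and the brackets of a
sufficiently rich family determine a martingale measure through an isometry. The
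optimal system, including its noise, lives on the space on which the weak limit
is taken.

\end{document}
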